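# How Far Greedy Batching Can Go in Max-Crawling: A Cubic Loss and Doubly Logarithmic Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Smith and Thai proposed PM-AReST, which sends $K$ friend requests in greedily chosen batches, and stated that it collects at least $0.329$ of the optimal sequential benefit. We study how far this guarantee can be raised in their basic model, with unit costs, fixed independent acceptance probabilities and no retries. Batch sizes are fixed in advance. The worst-case ratio is always at least $0.567$, and it is below $0.615$ for a single batch and large $K$.**

**When every batch is a small part of the budget, we give matching bounds on the distance to $1-1/e$. For $m$ equal batches the ratio is $1-1/e-2/(27em^3)+O(m^{-4}+K^{-1/3})$. No fixed number of batches reaches $1-1/e$ for all $K$. Shrinking batches do reach it, and the least number needed is $\log_2\log_2K+O(1)$. The negative results concern this algorithm, and not every batch strategy.**

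***Index Terms*—Adaptive Approximation Algorithms; Batch Greedy; Stochastic Coverage; Lower Bounds; Reconnaissance Attacks.**

## I. Introduction

The exposure of a social network to reconnaissance can be measured by how much an attacker learns from $K$ friend requests. Waiting for every reply is slow, so Li, Smith and Thai [1] introduced a batched problem, Max-Crawling, and an algorithm for it, PM-AReST. The algorithm fills a batch greedily, sends it, observes the replies, and repeats. Its value as a measure of exposure depends on how much more a stronger attacker could collect.

Three guarantees appear in [1]. Against the best batch strategy, PM-AReST has ratio $1-e^{-(1-1/e)}\approx0.469$. This becomes $1-1/e$ if each batch is instead optimized by an integer program. Against the best sequential strategy, the ratio $1-e^{-(1-1/e)^2}\approx0.329$ is stated for varying batch sizes, with the proof omitted. None of these bounds depends on the sizes, although choosing them is one of the challenges raised in [1]. We therefore ask: *For which batch sizes does greedy selection keep the ratio $1-1/e$?*

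The answer comes from two opposing effects. Suppose a batch uses a fraction $t$ of the budget and leaves a fraction $r$. A sequential attacker may spend a fraction $s$ of its own budget on users of that batch, and then repair exactly their failures. PM-AReST cannot aim such repairs until the batch ends, which costs it about $s(t-s)^2/2$. However, the sequential attacker now has less budget left, which helps PM-AReST in later batches by about $sr$. We show that the difference of these terms determines the worst case.

Our results, all for the basic model of Section II, are as follows.

- For all batch sizes, the ratio against the sequential optimum is at least $(1+\ln(e-1))/e>0.567$. It exceeds $0.6319$ for the budget $300$ and batch size $15$ used in [1]. For one batch and large $K$ it is below $0.615$.
- If no batch exceeds a sufficiently small fraction $\delta$ of the budget, the ratio is
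$$1-\frac1e-\frac1e\max_{0\le s\le t}s\Big(\frac{(t-s)^2}{2}-r\Big)+O(\delta t^3+K^{-1/3}),$$
where $(t,r)$ belongs to the first batch with $r\le t^2$.
- For $m$ equal batches, with $m$ large and $K$ large in terms of $m$, the ratio is $1-1/e-\Theta(m^{-3})$ even against the best strategy with the same batches. Thus greedy selection cannot replace the integer program of [1] without loss.
- The least number of batches with which PM-AReST guarantees $1-1/e$ of the sequential optimum is $\log_2\log_2K+O(1)$.

**Related Work.** Sequential greedy selection has ratio $1-1/e$ [2], [3]. For independent items, Asadpour and Nazerzadeh [2] proved that the adaptivity gap is $e/(e-1)$; see [5] for coverage functions. Together with [4], this gives $(1-1/e)^2\approx0.400$ for one greedy batch. They also obtain $1-1/e-\epsilon$ with one batch by continuous greedy optimization. The loss we identify is therefore due to the greedy rule.

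Chen and Krause [6] studied batch greedy selection. Vaswani and Lakshmanan [7] state the factors $1-e^{-(1-1/e)^2}$ and $(1-1/e)^2$ for batched and non-adaptive greedy seeding. For the wider class of adaptive submodular objectives, Esfandiari, Karbasi and Mirrokni [8] obtain $1-1/e-\epsilon$ on $n$ items with $O(\log n\log K)$ batches of adaptively chosen sizes. We know of no earlier matching bounds for batch greedy in terms of its batch sizes.

Our hard networks combine the repeated trials of the gap example in [2] with the classical bad example for greedy coverage [4], [12]. Comparison with an independent copy of the outcomes is a standard device in stochastic probing [9], [10]. Doubly logarithmic schedules also occur in batched bandits [11], where the batches grow rather than shrink.

**Organization.** Section II gives the model. Section III constructs the hard networks. Section IV proves the matching guarantees and derives the number of batches needed. Section V concludes.

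## II. Problem Setting

### A. Network Model

The network is a directed graph. Each edge $e$ is present with probability $p_e$, and each user $u$ accepts a request with a fixed probability $q(u)$. All these events are independent. A request costs one unit, and no user is requested twice. The *outcome* of $u$ consists of its reply and, if it accepts, its outgoing edges.

Benefits are nonnegative. A friend $u$ yields $B_f(u)$. An out-neighbor $v$ of a friend, if not itself a friend, yields $B_{fof}(v)\le B_f(v)$. A present edge $e$ leaving a friend yields $B_i(e)$.

**Lemma 1.** *There are a finite set with nonnegative weights $w$ and independent random subsets $C_u$, each determined by the outcome of $u$, such that the benefit of requesting a set $A$ is $w(\bigcup_{u\in A}C_u)$.*

*Proof.* For each user $v$ create elements $v'$ and $v''$ of weights $B_{fof}(v)$ and $B_f(v)-B_{fof}(v)$. Each edge $e$ is an element of weight $B_i(e)$. If $u$ rejects, let $C_u=\emptyset$. Otherwise $C_u$ contains $u'$ and $u''$, together with $e$ and $v'$ for every present edge $e=(u,v)$. □

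### B. Attacker Model

A *policy* requests users one at a time. It may use earlier outcomes and its own randomness. Let $\mathrm{OPT}$ be the largest expected benefit of a policy with at most $K$ requests.

Given the transcript of a policy, the outcomes it has not seen retain their prior distribution. Also, whether it requests $u$ is independent of the outcome of $u$. Hence, if it requests $u$ with probability $x_u$,
$$\Pr[\text{the policy covers }v]\le\sum_u x_u\Pr[v\in C_u].\tag{1}$$

A *pattern* is a sequence $\mathbf k=(k_1,\dots,k_m)$ of positive integers with sum $K$. We use the selection rule stated in [1, Lemma 1]. To build batch $i$, PM-AReST adds an unselected user of largest expected marginal benefit, $k_i$ times. The expectation is conditioned on earlier batches and averages over the current one. Its expected total benefit is denoted $\mathrm{ALG}$. We assume there are at least $K$ users.

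### C. Preliminaries and Definitions

Put
$$t_i=k_i/K,\qquad r_i=\sum_{l>i}t_l,\qquad\delta=\max_i t_i.$$

**Definition 1** (Worst-Case Ratios)**.** *Let $\rho(\mathbf k)$ be the infimum of $\mathrm{ALG}/\mathrm{OPT}$ over instances and tie-breaking rules. Define $\rho_{\rm b}(\mathbf k)\ge\rho(\mathbf k)$ in the same way, with the best batch strategy of pattern $\mathbf k$ in the denominator.*

**Definition 2** (Critical Batch)**.** *The critical batch is the first batch $i$ with $r_i\le t_i^2$. The loss function is*
$$J(t,r)=\max_{0\le s\le t}\ s\Big(\frac{(t-s)^2}{2}-r\Big).$$

A critical batch exists because $r_m=0$. We have $0\le J(t,r)\le J(t,0)=2t^3/27$, and $J(t,r)=0$ exactly when $r\ge t^2/2$. All implied constants below are absolute.

## III. Hard Networks for PM-AReST

### A. Construction

Choose integers $P\ge2$, $d\ge1$ and $0\le\ell\le P$. Let $N$ be the largest multiple of $P(P+d)$ that is at most $K$, and let $Q\le N$ be a positive multiple of $P(P+d)$. Put
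$$f=\frac d{P+d},\qquad b=\Big(1-\frac1P\Big)^\ell,\qquad n_1=\frac{\ell N}P.$$
Choose nonnegative integers $n_0,n_2,n_3$ with $n_0+n_1+n_2+n_3=K$ such that
$$1-\nu\le f,\qquad\text{where }\nu=(1-1/Q)^{n_2}.\tag{2}$$

All edges are certain and have no benefit. All benefit lies on *targets*, which never accept and have $B_f=B_{fof}$. We call this value their weight.

The targets have total weight $N$. A *pool* of weight $fQ$ is cut into $Q$ *slices* of weight $f$. The rest forms $g=(N-fQ)/P$ *groups* of weight $P$, each cut into $P+d$ *pieces* of weight $1-f$. There are four other kinds of users.

- Each of $n_0$ *hubs* accepts with probability $1/N$ and is adjacent to all targets.
- Each group has $\ell$ *probes*. A probe accepts with probability $1/P$ and is adjacent to its whole group.
- For every piece and every slice, a *row* always accepts and is adjacent to both.
- *Decoys* always accept and are adjacent to disjoint parts of the pool. Each takes equal weight from all slices. For each $0\le j<\ell$ there are $fQ/P$ *early* decoys of weight $(1-1/P)^j$. For each $0\le j<n_2$ there is one *late* decoy of weight $b(1-1/Q)^j$.

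The decoys have total weight $(1-b)fQ+bQ(1-\nu)$, so they fit in the pool by (2). To realize them, split each slice into one target per decoy and one remaining target. In our applications $d=O(P)$, and the network has $O(K^2)$ users.

### B. Greedy and Optimal Benefits

**Lemma 2.** *Suppose one batch contains requests $n_0+1,\dots,K-n_3$ and ends with request $K-n_3$. After an arbitrarily small perturbation of the benefits, and under every tie-breaking rule, the expected target weight missed by PM-AReST is at least*
$$\Big(1-\frac1N\Big)^{n_0}\Big(b\big[N-Q(1-\nu)\big]-n_3\big[(1-b)(1-f)+b\nu\big]\Big).\tag{3}$$

*Proof.* For $0\le j<\ell$, let layer $j$ consist of one probe from each group and the early decoys of index $j$. Each layer has $N/P$ users. We claim that the following order is greedy as long as no hub has been seen to accept: the hubs, layers $0,\dots,\ell-1$, and the late decoys.

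Pending hubs multiply all marginal gains by the same factor, which we omit. A hub has gain $1$, and no user has more.

At the start of layer $j$, each group is uncovered with probability $(1-1/P)^j$, and the same fraction of each slice is uncovered. So no user has gain above $(1-1/P)^j$. Every member of the layer has exactly this gain until it is selected.

After all layers and $j$ late decoys, each row has gain
$$b-\frac1Q\sum_{i<j}b(1-1/Q)^i=b(1-1/Q)^j,$$
which equals that of the next decoy. This proves the claim.

To force the order, give its $j$th user $u$ the private benefit $B_f(u)=\epsilon(K+1-j)/q(u)$. This changes the expected benefit of any policy by at most $\epsilon K^2$.

Now condition on all hubs rejecting. At the end of the batch, the expected uncovered weight is $b[N-Q(1-\nu)]$. Each slice has uncovered weight $b\nu-b(1-f)$. Only rows can still gain anything. Whatever the replies, each gains at most the remainder of its slice plus $1-f$. Subtracting $n_3$ such gains gives (3). □

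**Lemma 3.** *If an integer $0\le g_1\le g$ satisfies $N-Q\le(1-b)g_1P$, then*
$$\mathrm{OPT}\ge N-2\sqrt{PK}.$$
*The same benefit is attainable with equal batches of size $k$ if also $N-Q\le k$, $\ell k\le Q$ and $g-g_1\ge\lceil\ell k/(P+d)\rceil$.*

*Proof.* By pairing pieces with slices, $Q$ rows can cover the pool and any $Q/(P+d)$ groups. This leaves $(N-Q)/P$ groups.

Designate $g_1$ groups. In each of $\ell$ rounds, request a new probe from every designated group that is still uncovered, stopping once $N-Q$ probes have been requested. Then use $Q$ rows as above, preferring uncovered groups. At most $N\le K$ requests are made.

Suppose $n$ probes are requested and $a$ accept. The missed weight is
$$(N-Q-Pa)_+\le(N-Q-n)+|n-Pa|.$$
We have $n=\min(N-Q,n^*)$, where $n^*$ is a sum of $g_1$ independent variables in $[0,\ell]$, each of mean $(1-b)P$. Since $\mathbb En^*\ge N-Q$, the first term has expectation at most $\ell\sqrt{g_1}\le\sqrt{PK}$. The quantity $n-Pa$ is a sum of at most $K$ martingale differences, each of variance at most $P$. So the second term also has expectation at most $\sqrt{PK}$.

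For the batch version, put round $j$ in batch $j$. Fill the other places in these $\ell$ batches with rows on undesignated groups, working group by group and using distinct slices. The extra hypotheses make this possible. Include these groups among those covered by rows, and send the remaining rows in later batches. No place is wasted until the plan is complete. □

### C. Upper Bounds on the Ratio

**Theorem 1.** *There is a constant $C$ such that, for every pattern, every batch $i$ and every $0<T\le\min(t_i,1/10)$,*
$$\rho(\mathbf k)\le1-\frac1e-\frac{J(T,r_i)}e+CT^4+CK^{-1/3}.$$

*Proof.* We may assume $K$ is large. Put $P=\lceil K^{1/3}\rceil$ and $r=r_i$. We write $\simeq$ for equality up to $O(K^{-1/3})$. In both cases below $N/K\simeq1$, and Lemma 3 gives $\mathrm{OPT}/N\simeq1$.

If $r\ge T^2/2$, then $J=0$. Take $d=1$, $Q=N$, $\ell=n_2=n_3=0$ and $n_0=K$. By (3), the missed fraction is at least $(1-1/N)^K\simeq1/e$.

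Otherwise let $s$ attain $J(T,r)$, put $U=T-s$, and take
$$d=\lceil3TP\rceil,\qquad\ell=\lfloor sP\rfloor,\qquad n_2=\lfloor UK\rfloor,\qquad n_3=rK.$$
Then $n_1+n_2\le k_i$, as Lemma 2 requires.

Let $Q$ be the least multiple of $P(P+d)$ that satisfies the hypothesis of Lemma 3 with $g_1=g$. In terms of $\eta=N/Q-1$, that hypothesis is
$$\eta\le(1-f)(1/b-1).\tag{4}$$
It holds at $Q=N$, and it implies $Q\ge bN\ge K/2$. Hence $1-\nu\le n_2/Q\le2T\le f$, which verifies (2).

We have $b\simeq e^{-s}$, $f\simeq O(T)$, $\eta\simeq s+O(T^2)$ and $\nu\simeq e^{-(1+\eta)U}$. For $U,\eta=O(T)$,
$$\frac{1-e^{-(1+\eta)U}}{1+\eta}=\int_0^Ue^{-(1+\eta)z}\,dz=1-e^{-U}-\frac{\eta U^2}2+O(T^4).\tag{5}$$
The three parts of (3) therefore satisfy
$$\begin{aligned}
(1-1/N)^{n_0}&\simeq e^{-(1-T-r)},\\
b\,[1-(Q/N)(1-\nu)]&\simeq e^{-T}\big(1+sU^2/2+O(T^4)\big),\\
(1-b)(1-f)+b\nu&\simeq e^{-T}\big(1+s+O(T^2)\big).
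\end{aligned}$$
Since $r\le T^2$, expression (3) divided by $N$ is, up to $O(K^{-1/3})$,
$$e^{-1+r}\big(1-r+s(U^2/2-r)+O(T^4)\big)=e^{-1}\big(1+J(T,r)+O(T^4)\big).\qquad\square$$

**Theorem 2.** *(a) For a single batch and all large $K$, $\rho<0.615$.*

*(b) For every large $m$ and every sufficiently large multiple $K$ of $m$, the pattern of $m$ equal batches has $\rho_{\rm b}\le1-1/e-1/(300m^3)$.*

*Proof.* (a) Take $P=\lceil K^{1/3}\rceil$, $d=\lceil53P/47\rceil$, $\ell=\lfloor0.4P\rfloor$ and $n_0=n_3=0$. Choose the least $Q$ satisfying (4). As $K\to\infty$,
$$f\to0.53,\qquad b\to e^{-0.4},\qquad\eta\to0.2311\ldots,\qquad\nu\to0.4777\ldots.$$
So (2) holds. Expression (3) divided by $N$ equals $b\,[1-(1-\nu)/(1+\eta)]$, which tends to $0.3859\ldots$.

(b) Put $T=1/m$ and $k=TK$. Take
$$P=8m^2,\qquad d=24m,\qquad\ell=\lfloor m/2\rfloor,\qquad n_2=k-n_1,\qquad n_3=0.$$
Let $Q$ be the least multiple of $P(P+d)$ with $N-Q\le(1-b)(1/2-4T)N$, and let $g_1=g-\lceil\ell k/(P+d)\rceil$.

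For large $K$,
$$g_1P\ge(1-f)N-K/2-P\ge(1/2-4T)N.$$
Also $N-Q\le k$ and $\ell k\le K/2\le Q$. So the batch version of Lemma 3 applies. As before, $n_2/Q\le2T\le f$ gives (2).

Let $s=\ell/P=T/16+O(T^2)$ and $U=T-s$. Then $b=e^{-s}(1-sT^2/16+O(T^4))$. As $K\to\infty$, $\eta$ tends to $s/2+O(T^2)$. By (5), expression (3) divided by $N$ tends to
$$e^{-1}\Big(1+s\Big(\frac{U^2}4-\frac{T^2}{16}\Big)+O(T^4)\Big)=\frac1e+\frac{161\,T^3}{16384\,e}+O(T^4).$$
Finally, $161/(16384e)>1/300$. □

## IV. Theoretical Performance Analysis

A *state* consists of the unrequested users and the set $W$ of covered elements. The *new benefit* of a policy is the weight it covers outside $W$.

Let $A_i$ be the expected benefit of PM-AReST after $i$ batches. From the state then reached, we can simulate an optimal policy, supplying the known outcomes without requests. We call this the *residual policy*. Averaged over the state, its expected new benefit is at least $\mathrm{OPT}-A_i$.

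### A. Analysis of One Batch

Fix a state and a policy $\pi$ that makes at most $yK$ requests in expectation, where $y\le1$. Scale the weights so that its expected new benefit is $1$. Policies with new benefit zero can be ignored throughout.

Let the greedy batch be $u_1,\dots,u_k$, with expected marginal gains $\gamma_1,\dots,\gamma_k$, and let $T=k/K$. For $s\in[(j-1)/K,j/K)$ put $\tau(s)=K\gamma_j$ and $x(s)=x_{u_j}$. Define
$$F(s)=\int_0^s\tau,\qquad S(s)=\int_0^sx,\qquad M(s)=\int_0^sx\tau.$$
Thus $F$ is the greedy gain, and $S$ is the expected fraction of the budget that $\pi$ spends on users of the batch.

**Lemma 4.** *For $0\le s<T$,*
$$(y-S(s))\,\tau(s)+F(s)\ge e^{-M(s)}.\tag{6}$$

*Proof.* Within a step, the left side has derivative $(1-x)\tau\ge0$ and the right side is nonincreasing. So it suffices to treat $s=j/K$.

Fix $v\notin W$, and let $o$ be the probability that $\pi$ covers it. Put
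$$c_i=\Pr[v\in C_{u_i}],\quad\mu_i=\prod_{l\le i}(1-c_l),\quad\alpha_i=x_{u_i}c_i\mu_{i-1},\quad\alpha=\sum_{i\le j}\alpha_i.$$
Then $\alpha_i\le c_i$ and $\alpha\le1-\mu_j$. Comparing a sum with $\int_0^\alpha e^{-z}dz$ gives
$$\mu_j\sum_{i\le j}x_{u_i}c_i=\sum_{i\le j}\alpha_i\prod_{l=i}^j(1-c_l)\le\sum_{i\le j}\alpha_ie^{-(\alpha_i+\dots+\alpha_j)}\le1-e^{-\alpha}.$$
Together with (1), this yields
$$\begin{aligned}
\mu_j\sum_{u\notin\{u_1,\dots,u_j\}}x_u\Pr[v\in C_u]+(1-\mu_j)
&\ge o+(1-o)(1-\mu_j)-1+e^{-\alpha}\\
&\ge oe^{-\alpha}+(1-o)(\alpha-1+e^{-\alpha})\\
&\ge oe^{-\alpha}.
\end{aligned}$$
Multiply by $w_v$ and sum over $v\notin W$. By the greedy choice of $u_{j+1}$, the left side sums to at most $(y-S)\tau+F$. We have $\sum w_vo_v=1$ and $\sum w_vo_v\alpha_v\le\sum w_v\alpha_v=M$. By Jensen's inequality, the right side sums to at least $e^{-M}$. □

Let $\beta(z)=z/(e^z-1)$, with $\beta(0)=1$, and let $c(z)=\beta(z)(1-\ln\beta(z))$. Both functions decrease from $1$.

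**Theorem 3.** *Every pattern satisfies*
$$\rho(\mathbf k)\ge c(\delta)\Big(1-\frac1e\Big)\ge\frac{1+\ln(e-1)}e>0.567.$$

*Proof.* Consider one batch with $y=1$, and write $\beta=\beta(T)$ and $c=c(T)$. The tangent inequality $e^{-M}\ge c-\beta M$ and (6) give
$$c-F-\beta M\le(1-S)\tau.$$
For $s<T$ define
$$z(s)=\frac{T-s}{1-S(s)}\in[0,T],\qquad\Phi=F+(1-e^{-z})(c-F-\beta M).$$
Since $z'=-(1-xz)/(1-S)\le0$, we have, away from the ends of steps,
$$\begin{aligned}
\Phi'&\ge\tau\big[1-(1-xz)e^{-z}-(1-e^{-z})(1+\beta x)\big]\\
&=\tau xe^{-z}\big[z-\beta(e^z-1)\big]\ge0.
\end{aligned}$$
Also $\Phi(s)\le F(s)+(T-s)\tau(s)$. Letting $s\to T$ gives $F(T)\ge\Phi(0)=c(T)(1-e^{-T})$.

Applying this to the residual policy, we obtain
$$A_i-A_{i-1}\ge(1-e^{-t_i})\big(c(\delta)\,\mathrm{OPT}-A_{i-1}\big).$$
Iterate and use $\sum t_i=1$. The second bound is the value at $\delta=1$. □

For small batches we need a finer estimate, which relates the loss to $S$. In the statements of Lemmas 5 and 6, and in Section IV-B, $F,S,M$ denote the values at $T$.

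**Lemma 5.** *Suppose $T\le\epsilon$ and $1-y\le\epsilon$, where $\epsilon$ is sufficiently small. There are $\bar s\in[0,S]$ and $E\ge0$ such that, with $D=\bar s(T-\bar s)^2/2+ST^3$,*
$$(1-F)e^{T/y}\le1+(1+O(\epsilon))D-E/2,\qquad M\le(1+O(\epsilon))S+O(E).$$

*Proof.* Let $\psi(s)=y\tau(s)-1+F(s)$. Solving this linear equation for $F$ gives
$$(1-F(s))e^{s/y}=1-\frac1y\int_0^se^{z/y}\psi(z)\,dz.\tag{7}$$
Let $E$ and $E^-$ be the integrals over $[0,T]$ of the positive and negative parts of $\psi$. Put $\tau^*(s)=e^{-s/y}/y$ and $M^*(s)=\int_0^sx\tau^*$. By (7) and $\tau=(1-F+\psi)/y$,
$$\Big|\frac{1-F(s)}y-\tau^*(s)\Big|+|M(s)-M^*(s)|=O(E+E^-).\tag{8}$$
Inequality (6) can now be written as
$$\Big(1-\frac{S(s)}y\Big)\psi(s)\ge S(s)\frac{1-F(s)}y-1+e^{-M(s)}\ge-\Delta(s)-O(E+E^-),\tag{9}$$
where
$$\begin{aligned}
\Delta(s)&=1-e^{-M^*(s)}-S(s)\tau^*(s)\\
&=\int_0^sx(a)\tau^*(a)\Big[e^{-(M^*(s)-M^*(a))}-e^{-(s-a)/y}\Big]da.
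\end{aligned}$$
The bracket is at most the difference of the exponents, which is
$$\frac1y\int_a^s\big(1-x(z)e^{-z/y}\big)dz\le\frac1y\Big(\int_a^s(1-x(z))\,dz+T^2\Big).$$
Since $\Delta\ge0$ and $\tau^*\le1/y$, it follows that
$$0\le\int_0^T\Delta\le\frac{I+S(T)T^3}{y^2},\qquad I=\int_0^TS(z)(T-z)(1-x(z))\,dz.$$

To bound $I$, put $v(z)=z-S(z)$, so that $I=\int S\,(T-v-S)\,dv$. Let $\bar s$ be the average of $S(z)$ under the measure $dv$, or $0$ if this measure vanishes. The function $S$ is nondecreasing and $T-v$ is nonincreasing. Chebyshev's integral inequality for $\int S(T-v)\,dv$ and Jensen's inequality for $\int S^2dv$ give
$$I\le\bar s\int_0^{v(T)}(T-\bar s-v)\,dv\le\bar s(T-\bar s)^2/2.$$

Integrating the negative part of (9) therefore gives $E^-\le(1+O(\epsilon))D+O(\epsilon)(E+E^-)$. Hence
$$E^-\le(1+O(\epsilon))D+O(\epsilon)E.$$
By (7), $(1-F(T))e^{T/y}\le1+(1+O(\epsilon))E^--E$, which proves the first claim. The second follows from (8), $M^*(T)\le S(T)/y$ and $D\le T^2S(T)$. □

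### B. Carrying Saved Budget Across Batches

Once a batch is observed, $\pi$ no longer needs to request its users. We want credit for this saving. The difficulty is that the saving could occur mainly on outcomes where little benefit remains. We control this correlation by capping the saving that a policy may declare.

For $0\le R\le1$ and $0\le X\le1/10$, define
$$H(R,X)=\frac{1-e^{-R}}{1-\beta(R)X},\qquad L=1-H.$$
From $(1-e^{-R})\beta(R)=Re^{-R}$ we get
$$\tfrac89e^{-R}\le L\le e^{-R},\qquad\partial_XH\ge Re^{-R}\ge RL.\tag{10}$$
The function $\partial_RH/L$ is smooth on this rectangle. At $X=0$ it equals $1$, and its derivative in $X$ is $(1-R)+R=1$. So for some constant $C_1\ge0$,
$$-\partial_R\ln L\le1+X+C_1X^2.\tag{11}$$

Put $\bar\theta=(e^6+2)\delta$ and $\lambda=1+C_1\bar\theta$. Assume $\delta$ is small enough that $\bar\theta\le1/10$.

**Definition 3** (Benchmark)**.** *For $\theta\le\bar\theta$, a $\theta$-benchmark is a policy on the unrequested users that declares a number $\xi\in[0,\theta]$ when it stops, and always makes at most $K(1-\lambda\xi)$ requests. The number $\xi$ depends only on its observations and its own randomness. For a state, let*
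$$\Gamma_{R,\theta}=\sup\ Z\cdot H(R,\mathbb E\xi),$$
*where the supremum is over $\theta$-benchmarks and $Z$ is their expected new benefit.*

The class of benchmarks does not depend on $W$. So, for fixed unrequested users and $W\subseteq W'$,
$$0\le\Gamma_{R,\theta}(W)-\Gamma_{R,\theta}(W')\le H(R,\theta)\,w(W'\setminus W).\tag{12}$$

**Lemma 6.** *Let $\pi$ be a $\theta$-benchmark with $Z=1$ and $\mathbb E\xi=X$, and suppose the next batch has $F\le1$. Let $0\le\kappa\le1/\lambda$ and $\theta'=\theta+\kappa T\le\bar\theta$. If $\bar\Gamma$ is the expectation of $\Gamma_{R,\theta'}$ after the batch, then*
$$1-F-\bar\Gamma\le L(R,X)\big[(1-F)(1-\kappa RS)+2\theta'RM\big].$$

*Proof.* Let $\sigma$ be the outcome of the batch. Write $W(\sigma)$ and $\Gamma(\sigma)$ for the resulting covered set and value of $\Gamma_{R,\theta'}$, and let $\beta=\beta(R)$.

Simulate $\pi$, answering its requests to the batch from $\sigma$. If it makes $n$ such requests, declare $\xi'=\xi+\kappa n/K$. For each $\sigma$ this is a $\theta'$-benchmark, because $\lambda\kappa\le1$. Its expected new benefit $Z_\sigma$ satisfies $\mathbb EZ_\sigma\ge1-F$. Also $X':=\mathbb E\xi'=X+\kappa S$.

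By Definition 3,
$$\Gamma(\sigma)\big(1-\beta\,\mathbb E[\xi'\mid\sigma]\big)\ge(1-e^{-R})Z_\sigma.$$
Taking expectations,
$$\bar\Gamma-\beta\,\mathbb E[\Gamma(\sigma)\xi']\ge(1-e^{-R})(1-F).\tag{13}$$

Let $\tilde\sigma$ be a copy of $\sigma$, independent of everything else. Let $\hat\sigma$ agree with $\sigma$ on the users requested by $\pi$, and with $\tilde\sigma$ on the other users of the batch. Conditioning on the transcript of $\pi$ shows that $(\hat\sigma,\xi')$ and $(\sigma,\xi')$ have the same law.

Using both sides of (12),
$$\Gamma(\hat\sigma)\ge\Gamma(\tilde\sigma)-H(R,\theta')\sum_{j:\ \pi\text{ requests }u_j}w\big(C_{u_j}\setminus W(\tilde\sigma)\big).$$
Whether $\pi$ requests $u_j$ is independent of $(C_{u_j},\tilde\sigma)$. Moreover, $W(\tilde\sigma)$ contains $W$ and independent copies of $C_{u_1},\dots,C_{u_{j-1}}$. So the sum has expectation at most $\sum_jx_{u_j}\gamma_j=M$. Since $\xi'\in[0,\theta']$ is independent of $\tilde\sigma$,
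$$\mathbb E[\Gamma(\sigma)\xi']\ge\bar\Gamma X'-\theta'H(R,\theta')M.$$

Substitute this in (13) and divide by $1-\beta X'$ to get
$$1-F-\bar\Gamma\le(1-F)L(R,X')+\frac{\theta'Re^{-R}M}{(1-\theta')^2}.$$
By (10), $L(R,X')\le L(R,X)(1-\kappa RS)$ and $e^{-R}/(1-\theta')^2\le2L(R,X)$. □

**Lemma 7.** *There is a constant $\delta_0\in(0,1/10]$ such that every pattern with $\delta\le\delta_0$ has penalties $\chi_i\in[0,t_i^3]$ with the following properties.*

1) *Before the critical batch, $\chi_i=0$. At the critical batch, $\chi_i=J(t_i,r_i)+O(\delta t_i^3)$.*
2) *Put $R_i=\sum_{l>i}(t_l-\chi_l)$. From any state reached after $i$ batches, PM-AReST gains in expectation at least $1-e^{-R_i}$ times the expected new benefit of any policy with at most $K$ requests.*

*Proof.* Set $\chi_i=0$ before the critical batch and $\chi_i=t_i^3$ after it. At the critical batch, set $\chi_i=J(t_i,r_i)+C_2\delta t_i^3$ for a large constant $C_2$. For small $\delta_0$ we have $\chi_i\le t_i^3$, and hence $(1-\delta^2)r_i\le R_i\le r_i$.

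Define $\theta_0=\delta$ and $\theta_i=\theta_{i-1}+\kappa_it_i$, where
$$\kappa_i=\begin{cases}6\theta_{i-1}&\text{if }r_i\ge\delta,\\ 1/\lambda&\text{if }r_i<\delta.\end{cases}$$
The batches of the first kind come first and raise $\theta$ to at most $e^6\delta$. The others use less than $2\delta$ of the budget in total. Thus $\theta_i\le\bar\theta$, and $\kappa_i\le1/\lambda$ for small $\delta_0$.

We prove by backward induction that the expected gain after batch $i$ is at least $\Gamma_{R_i,\theta_i}$. Taking $\xi=0$ then gives 2). The case $i=m$ holds because $R_m=0$.

Consider a $\theta_{i-1}$-benchmark before batch $i$, scaled so that $Z=1$. Put $X=\mathbb E\xi$, $y=1-\lambda X$ and $T=t_i$. Let $G$ be the expected gain of batches $i,\dots,m$. We must show $1-G\le L(R_{i-1},X)$, which is immediate if $F>1$.

Otherwise, apply the induction hypothesis, Lemma 6, and Lemma 5 with $\epsilon=O(\delta)$. They give
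$$\begin{aligned}
\frac{(1-G)e^{T/y}}{L(R_i,X)}&\le\big(1+(1+O(\delta))D-E/2\big)(1-\kappa_iR_iS)+3\theta_iR_iS+O(\delta)E\\
&\le1+(1+O(\delta))D-(\kappa_i-3\theta_i)R_iS.
\end{aligned}\tag{14}$$
We show that this is at most $1+\chi_i$. Note that $(1+O(\delta))D\le\frac34T^2S$. There are four cases.

1) If $r_i\ge\delta$, then $\theta_i\le\frac43\theta_{i-1}$, so $\kappa_i-3\theta_i\ge2\delta$. Since $R_i\ge\delta/2$, the subtracted term is at least $\delta^2S\ge T^2S$. So (14) is at most $1$.
2) If $r_i<\delta$, the subtracted term is $(1-O(\delta))r_iS$. Before the critical batch we have $r_i>T^2$, so (14) is again at most $1$.
3) At the critical batch, $r_i\le T^2<\delta$. Using $\bar s\le S\le T$, we bound (14) by
$$1+\bar s\big((T-\bar s)^2/2-r_i\big)+O(\delta T^3)\le1+\chi_i.$$
The implied constant does not depend on $C_2$, so $C_2$ can be chosen to exceed it.
4) After the critical batch, drop the subtracted term. Then (14) is at most $1+T^3$.

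Finally, $1/y\ge1+\lambda X\ge1+X+C_1X^2$. By (11),
$$1-G\le L(R_i,X)\,e^{-(T-\chi_i)/y}\le L(R_i+T-\chi_i,X)=L(R_{i-1},X).\qquad\square$$

**Theorem 4.** *Let $\delta\le\delta_0$, and let $(t,r)=(t_i,r_i)$ for the critical batch $i$. Then*
$$-O(\delta t^3)\le\rho(\mathbf k)-\Big(1-\frac1e-\frac{J(t,r)}e\Big)\le O(t^4+K^{-1/3}).$$
*In particular, for $m$ equal batches,*
$$\rho=1-\frac1e-\frac{2}{27e\,m^3}+O(m^{-4}+K^{-1/3}).$$

*Proof.* The upper bound is Theorem 1 with $T=t$.

The penalties after the critical batch sum to at most $r^3\le t^6$. Hence $R_0=1-J(t,r)-O(\delta t^3)$, and Lemma 7 gives $\rho\ge1-e^{-R_0}$. This is the lower bound.

With equal batches, the last one is critical, with $t=1/m$ and $r=0$. The finitely many values $m<1/\delta_0$ are absorbed in the error term. □

Since $\rho_{\rm b}\ge\rho$, Theorems 2(b) and 4 also give $\rho_{\rm b}=1-1/e-\Theta(m^{-3})$ for $m$ equal batches, when $m$ is large and $K$ is large in terms of $m$.

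### C. Varying Batch Sizes

By Theorem 4, a critical batch of size $k$, followed by $n$ more requests, has no leading-order loss exactly when $k\le\sqrt{2Kn}$. This permits batch sizes that fall very quickly.

**Theorem 5.** *Let $K\ge4$, $0\le\epsilon\le1/4$ and $\Lambda=\min(K,1/\epsilon)$. The least number of batches in a pattern with $\rho(\mathbf k)\ge1-1/e-\epsilon$ is*
$$\log_2\log_2\Lambda+O(1).$$
*For $\epsilon=0$ this is $\log_2\log_2K+O(1)$.*

*Proof.* We first prove the lower bound. If $r\le T^2/4$, the choice $s=T/8$ gives $J(T,r)\ge T^3/64$. By Theorem 1, there is a constant $c_0\in(0,1/10]$ such that
$$\rho\le1-1/e-T^3/200+CK^{-1/3}\tag{15}$$
whenever $0<T\le\min(t_i,c_0)$ and $r_i\le T^2/4$.

Put $a=c_0^2/4$. Since $r_0=1$ and $r_m=0$, there is a first $i$ with $r_i\le ar_{i-1}^2$. Then $T=c_0r_{i-1}$ satisfies the conditions for (15). For $1\le l<i$ we have $ar_l>(ar_{l-1})^2$, so
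$$T\ge ar_{i-1}\ge a^{2^{m-1}}.$$
If $\rho\ge1-1/e-\epsilon$, then (15) gives $a^{3\cdot2^{m-1}}=O(\Lambda^{-1/3})$. Hence $m\ge\log_2\log_2\Lambda-O(1)$.

For the upper bound, Lemma 4 at $s=0$ shows that a batch of size one gains at least $(\mathrm{OPT}-A_{i-1})/K$. So $K$ such batches achieve $1-1/e$, which settles bounded $K$.

For large $K$, build the pattern backwards. Its last batch has size $\max(1,\lfloor\epsilon\delta_0K\rfloor)$. While the batches built so far have total size $n<K-1$, prepend a batch of size
$$\min\big\{\lceil\sqrt{Kn}\rceil-1,\ \lfloor\delta_0K\rfloor,\ K-1-n\big\}.$$
Finally prepend a batch of size one.

Initially $K/n=O(\Lambda)$. A step decided by the first term replaces $K/n$ by at most its square root, and no such step occurs once $n\ge K/2$. The other two terms decide $O(1)$ steps. So there are at most $\log_2\log_2\Lambda+O(1)$ batches.

Every batch except the last has $r_i>t_i^2$. The only penalty is therefore $\chi_m\le K^{-3}+\epsilon^3$. Use the bound for a batch of size one, and then apply Lemma 7 to the residual policy:
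$$1-\rho\le\Big(1-\frac1K\Big)e^{-1+1/K+\chi_m}\le\exp\Big(-1-\frac1{2K^2}+\frac1{K^3}+\epsilon^3\Big)\le\frac1e+\epsilon.\qquad\square$$

## V. Conclusion

In the basic Max-Crawling model, the guarantee of PM-AReST against a sequential attacker rises from $0.329$ to at least $0.567$, and it approaches $1-1/e$ as the batches become small. For large budgets, $m$ equal batches fall short of that value by $2/(27em^3)$ to leading order. Reaching it takes $\log_2\log_2K+O(1)$ batches.

The constant $\delta_0$ is small and has not been optimized, so Theorem 3 is the bound to use at practical sizes. The exact large-budget ratio for a single batch remains open between $0.567$ and $0.615$. Our results do not cover retries, non-uniform costs, or acceptance probabilities that change with mutual friends.
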